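\documentclass[letterpaper,11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar\varepsilon}
\newcommand{\ur}{\underline r}
\newcommand{\up}{\underline p}
\setlist[enumerate]{label=\textup{(\alph*)}}

\begin{document}

\title{When Is Harmful Recourse Credible?\\ Algorithmic Recourse Without Commitment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A decision-maker who can offer algorithmic recourse may impose it on applicants she would otherwise accept. To do so, she must threaten to turn them away if they refuse. When is this threat credible? We answer the question in the two-type model of limited recourse of Olckers and Walsh, assuming that scores are disclosed, costs persist, some applicants cannot afford any requirement, and cases are reconsidered frequently. An applicant whose score merits acceptance is accepted at once in every equilibrium if and only if, for each requirement, those who would refuse it as a final offer are profitable on average. The productivity of recourse plays no role in this condition. Under single crossing, applicants who would otherwise be rejected keep access to recourse over the same range of scores as under commitment. If costs are also affine, their requirement falls, within its feasible bounds, to the level at which the marginal completer breaks even.
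\end{abstract}

\section{Introduction}

A lender tells an applicant that he can have a credit card once he has paid down his debts. The applicant does nothing and asks again. If the lender still expects to make money on him, why would she keep saying no? And if she will eventually say yes, why would he pay anything down?

These questions bear on the central finding of Olckers and Walsh (2026). In their screening model, recourse gives some rejected applicants a route to acceptance, but it is also imposed on applicants who would have been accepted without it. The finding assumes that the principal can commit to reject anyone who does not comply. Olckers and Walsh show that she would sometimes like to break this commitment. They do not determine what happens when she can, and they leave open how recourse should be regulated.

We remove the commitment. The applicant knows his score, and refusing an offer does not close his case. In every period the principal can accept him outright, ease the requirement, or leave matters as they stand. The applicant's costs persist over time, and the cheapest requirement costs more than one period of waiting. As in Olckers and Walsh's threshold rule, no requirement makes unprofitable applicants profitable or deters them all, and some applicants of each type find every requirement too costly.

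Our main result is an exact condition for harmful recourse to be credible. For each requirement, consider the applicants who would refuse it as a final offer. If all these groups are profitable on average, the unique equilibrium outcome is immediate, unconditional acceptance. If one of them is not, then above the ordinary acceptance cutoff there is an equilibrium with harmful recourse, although immediate acceptance remains an equilibrium too. The condition does not involve the productivity of recourse. However much the principal would gain from an applicant's improvement, she can extract it only if refusal can be evidence enough to disqualify him.

We then show that the beneficial use of recourse needs no such commitment. Under a single-crossing condition on costs, recourse is offered below the acceptance cutoff, in every equilibrium, over the same range of scores as under commitment. So there is always an equilibrium in which recourse leaves no one worse off than a simple accept--reject rule. If the two types have the same cost function, every equilibrium has this property, except possibly at the cutoff itself.

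With affine costs we also find the terms of the offer. The requirement declines to the feasible level closest to that at which the marginal completer breaks even. In stationary equilibria the decline is almost immediate when periods are short. If the types have the same marginal cost, the break-even requirement is the smallest improvement that carries the applicant to the original decision boundary.

Finally, reconsideration must come with disclosure. If scores are secret, any equilibrium that helps an applicant below the cutoff harms applicants just above it.

\paragraph{Related literature}
The model, the commitment benchmark, and the observation that non-completers can be profitable are due to Olckers and Walsh (2026). Our contribution is the equilibrium analysis without commitment.

The force at work is that of Coase (1972), formalized by Stokey (1981), Sobel and Takahashi (1983), Fudenberg, Levine, and Tirole (1985), and Gul, Sonnenschein, and Wilson (1986). Ausubel and Deneckere (1989) show its limits when stationarity is dropped. Deneckere and Liang (2006) and Fuchs and Skrzypacz (2013) let the uninformed party's value depend on a one-dimensional type. Nava and Schiraldi (2019) allow several dimensions with private values. Ali, Kartik, and Kleiner (2023) and \emph{Coasian Delegation} (2026) study limited commitment without transfers. Our problem has interdependent values and two dimensions of private information at once. The value of the applicants who hold out can therefore rise, fall, and change sign, and the usual argument for a seller with a ``gap'' does not apply directly. The new step is to find a history after which it does apply, by following the highest-cost profitable applicant who ever complies. Our existence proofs adapt known constructions, which we credit where they are used.

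In computer science, recourse is usually defined as the cheapest change that reverses a decision (Wachter, Mittelstadt, and Russell 2018; Ustun, Spangher, and Liu 2019). Venkatasubramanian and Alfano (2020) argue that it should be widely available. Fokkema, Garreau, and van Erven (2024) and Chen et al.\ (2025) show that a decision-maker may offset or withhold it. Fonseca et al.\ (2023) and Jabbari (2026) ask whether an applicant who follows a recommendation will still be accepted. We take that promise as binding and examine the threat that accompanies it.

\section{Model}

\paragraph{Players and actions}
A principal (she) faces an applicant (he) of type $\theta\in\{H,L\}$. She can accept him outright, reject him for now, or offer recourse with a requirement $r\in\R=[\ur,\bar r]$, where $\ur>0$. An applicant who completes the requirement is accepted.

\paragraph{Information}
Both players observe a score, which induces the posterior $p=\Pr(\theta=H)\in(0,1)$. The applicant privately knows $\theta$ and a cost shock $\eps\sim\mathrm{Unif}[0,\beps]$. The shock is drawn once and is independent of $\theta$ and the score.

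\paragraph{Payoffs}
Outright acceptance gives the applicant $v>0$. It gives the principal $a_H>0$ if $\theta=H$ and $-a_L<0$ if $\theta=L$. Acceptance through recourse adds $\delta r$ to her payoff, where $\delta>0$, and costs him $K_\theta(r)+\eps$. The functions $K_\theta$ are continuous and strictly increasing, and
\[
D(r)\equiv K_L(r)-K_H(r)\ge0 .
\]
Both players discount by $\beta\in(0,1)$ per period and get zero if acceptance never occurs. Two assumptions hold throughout the main text.

\begin{assumption}[Limited recourse]\label{a:lim}
$\delta\bar r<a_L$ and $K_L(\bar r)<v$.
\end{assumption}

\begin{assumption}[Costly recourse]\label{a:cost}
$K_H(\ur)>v-\beps$ and $K_H(\ur)>(1-\beta)v$.
\end{assumption}

Assumption~\ref{a:lim} is Olckers and Walsh's. The first part of Assumption~\ref{a:cost}, which follows from the hypotheses of their threshold rule, says that some applicants never complete recourse. The second says that free acceptance next period is better than recourse now. A final offer of $r$ would be completed by type $\theta$ with probability
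\[
q_\theta(r)=\frac{v-K_\theta(r)}{\beps}\in(0,1).
\]

\paragraph{Timing}
Write $r=\infty$ for the absence of an offer, and set $r_{-1}=\infty$. Each period $t=0,1,\dots$ proceeds as follows.
\begin{enumerate}[label=\arabic*.]
\item The players observe a payoff-irrelevant uniform random variable.
\item The principal accepts outright, which ends the game, or chooses a \emph{standing offer} $r_t\in\R\cup\{\infty\}$ with $r_t\le r_{t-1}$.
\item If $r_t\in\R$, the applicant either completes it, which ends the game, or waits.
\end{enumerate}
We call an applicant who has waited so far a \emph{holdout}. Equilibrium means perfect Bayesian equilibrium, with mixing allowed. The principal's own moves do not affect her beliefs, and waiting always has positive probability, so Bayes' rule determines her beliefs at every history.

\paragraph{Benchmarks}
Outright acceptance and a final offer of $r$ give the principal
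\begin{align*}
U^A(p)&=pa_H-(1-p)a_L,\\
U^O(p,r)&=pq_H(r)(a_H+\delta r)-(1-p)q_L(r)(a_L-\delta r).
\end{align*}
Without recourse she accepts if $p\ge p^A\equiv a_L/(a_H+a_L)$ and rejects otherwise. With recourse and commitment, Olckers and Walsh show that she rejects below the unique root $\up\in(0,p^A)$ of the increasing function $\max_rU^O(p,r)$. She offers a requirement $r^*(p)\in\arg\max_rU^O(p,r)$ on an interval $[\up,\bar p)$ with $p^A<\bar p\le1$, and accepts above it. Applicants in $[p^A,\bar p)$ are harmed.

\subsection{Connection to algorithmic recourse}

The game describes an applicant with three procedural protections. He is told his score. An offer remains valid whenever he completes it, which is the constraint $r_t\le r_{t-1}$. And he can have his case reconsidered. None of these asks a regulator to judge who should be accepted or what requirement is reasonable.

\section{Credible decision rules}

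We begin with applicants who would be accepted if recourse did not exist. The value to the principal of accepting those who refuse a final offer of $r$ is
\[
N(p,r)\equiv p\,[1-q_H(r)]\,a_H-(1-p)\,[1-q_L(r)]\,a_L .
\]
It is positive for every $r\in\R$ exactly when $p$ exceeds the \emph{credibility cutoff}
\[
p^C\equiv\max_{r\in\R}\frac{[1-q_L(r)]a_L}{[1-q_H(r)]a_H+[1-q_L(r)]a_L}\in[p^A,1).
\]

\begin{proposition}[Credibility of harmful recourse]\label{p:cred}
Suppose Assumptions~\ref{a:lim} and~\ref{a:cost} hold.
\begin{enumerate}
\item If $p\ge p^A$, there is an equilibrium in which the applicant is accepted outright in period $0$.
\item If $p>p^C$, he is accepted outright in period $0$ in every equilibrium.
\item If $p^A<p\le p^C$, there is also an equilibrium in which recourse is completed with positive probability and every applicant gets less than $v$.
\end{enumerate}
\end{proposition}

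The result holds exactly at every discount factor allowed by Assumption~\ref{a:cost}, and it places no restriction on strategies. To compare it with commitment, note that
\[
U^O(p,r)-U^A(p)=\delta r\,[pq_H(r)+(1-p)q_L(r)]-N(p,r).
\]
Thus $p^C<\bar p$, and $p^C$ is the acceptance cutoff that a committed principal would use if $\delta$ were zero. Productivity can push the committed principal's cutoff all the way to one, but it has no effect on $p^C$. Moreover, $p^C=p^A$ if and only if $K_H=K_L$.

The logic of part (b) starts at the end. Once nearly everyone who will ever comply has done so, the principal has little left to extract. If the holdouts are profitable, she accepts them. The last applicants to comply should then have waited.

The difficulty is that the holdouts need not be profitable, even when $p>p^C$. The condition concerns single final offers, and a sequence of offers can separate the types more sharply than any single offer does. Section~\ref{s:ex} gives an example. The proof shows that if anyone complies, then along some branch of play enough unprofitable applicants comply to leave the holdouts profitable from then on. The argument from the end can be run on that branch. It also works for multidimensional recourse and non-uniform shocks (Appendix~\ref{app:gen}).

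Does the same force destroy recourse for applicants who would otherwise be rejected? To answer this, we assume that raising the requirement is at least as costly for unprofitable applicants.

\begin{assumption}[Single crossing]\label{a:sc}
$D(r)$ is nondecreasing.
\end{assumption}

\begin{proposition}[Access to recourse]\label{p:access}
Suppose Assumptions~\ref{a:lim}--\ref{a:sc} hold and $p<p^A$. An equilibrium exists. In every equilibrium, the principal never accepts outright, and:
\begin{enumerate}
\item if $p<\up$, she never offers recourse;
\item if $p>\up$, recourse is offered and completed with positive probability, and her payoff is strictly positive.
\end{enumerate}
\end{proposition}

Below $p^A$ the holdouts are always unprofitable, so the threat to reject them is credible. They may still wait for an easier requirement. This changes the terms of recourse but leaves the lower cutoff where it was.

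To find those terms, let costs be affine: $K_\theta(r)=k_\theta+c_\theta r$ with $0<c_H\le c_L$. A small cut in the requirement attracts the two types in the ratio $pc_H:(1-p)c_L$. These marginal completers break even at
\[
\tilde r(p)\equiv\frac{(1-p)c_La_L-pc_Ha_H}{\delta\,[pc_H+(1-p)c_L]} .
\]
Let the \emph{minimal requirement} $r^M(p)$ be the point of $\R$ closest to $\tilde r(p)$. Call $x=(v-k_\theta-\eps)/c_\theta$ the applicant's \emph{tolerance}. It is the requirement that would leave him zero surplus. An equilibrium is \emph{stationary} if there is a nondecreasing function $P$ such that, after any history, an applicant with tolerance $x$ completes exactly when $r_t\le P(x)$.

\begin{proposition}[Minimal recourse]\label{p:min}
Suppose Assumptions~\ref{a:lim}--\ref{a:sc} hold, costs are affine, and $\up<p<p^A$.
\begin{enumerate}
\item In every equilibrium, almost surely, the standing offer never falls below $r^M(p)$ and converges to it. Every applicant with $K_\theta(r^M(p))+\eps<v$ is eventually accepted.
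\item Stationary equilibria exist for all $\beta$ close to one. Along any sequence of them with $\beta\to1$, each applicant's payoff converges to $\max\{v-K_\theta(r^M(p))-\eps,\,0\}$.
\item $r^M(p)\le r^*(p)$, with strict inequality if $\ur<r^M(p)<\bar r$.
\end{enumerate}
\end{proposition}

When $c_H=c_L$, the requirement $\tilde r(p)$ solves $U^A(p)+\delta r=0$. It is the smallest improvement that makes the applicant acceptable at his current posterior. This is the recommendation that recourse algorithms are designed to compute. Whenever it is interior, a committed principal asks for more, while an uncommitted principal is driven down to it.

\section{The incidence of reconsideration}

Under commitment, recourse redistributes welfare from applicants above $p^A$ to applicants below it. A ceiling on requirements cannot prevent the loss, because $U^O(p^A,r)>U^A(p^A)$ for every $r\in\R$. A ban on rejection does not affect that comparison either. Reconsideration can remove the loss and keep a gain.

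\begin{proposition}[Recourse without losers]\label{p:pareto}
Suppose Assumptions~\ref{a:lim}--\ref{a:sc} hold. At every $p$ there is an equilibrium in which the principal and every applicant $(\theta,\eps)$ get at least their no-recourse payoffs. Every equilibrium has this property if $p\notin[p^A,p^C]$, and hence at every $p\ne p^A$ if $K_H=K_L$. If $\up<p<p^A$, the principal and both types $\theta$ strictly gain in expectation in every equilibrium.
\end{proposition}

Access can be made universal by requiring that $\bar r$ be on offer from the start, so that $r_{-1}=\bar r$. The proofs of Proposition~\ref{p:cred} and of existence are unchanged. Such a mandate gives both types a positive expected payoff below $p^A$ and does not move $p^C$. It is costly to the principal below $\up$.

Now suppose that only the principal observes the score, and that her strategy is optimal at every posterior.

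\begin{proposition}[Secret scores]\label{p:secret}
Suppose Assumption~\ref{a:lim} holds and scores are secret. Take any equilibrium in which the applicant is accepted with positive probability at some $p_0<p^A$. Then there is $p_1>p^A$ such that his expected payoff is below $v$ at every $p\in[p^A,p_1)$.
\end{proposition}

An applicant can wait out the principal only if he knows that she wants him. When he does not know his score, she can treat him as though it were lower.

\section{A linear-cost example}\label{s:ex}

Take the calibration of Olckers and Walsh: $K_H(r)=r$, $K_L(r)=1.2r$, $a_H=1$, $a_L=1.5$, $v=5$, $\delta=0.15$, $\beps=10$, and $\R=[0.5,2.8]$. Their cutoffs are $\up=0.362$, $p^A=0.6$, and $\bar p=0.661$. Assumption~\ref{a:cost} holds for $\beta>0.9$, and $p^C=0.617$. The table compares the three regimes. Requirements in its last column are the limits $r^M(p)$.

\begin{center}
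\begin{tabular}{llll}
\toprule
Posterior & No recourse & Commitment & Reconsideration\\
\midrule
below $0.362$ & reject & reject & reject\\
$0.362$ to $0.477$ & reject & $r=2.8$ & $r=2.8$\\
$0.477$ to $0.600$ & reject & $r$ from $2.8$ to $2.69$ & $r$ from $2.8$ to $0.74$\\
$0.600$ to $0.617$ & accept & recourse & accept or recourse\\
$0.617$ to $0.661$ & accept & recourse & accept\\
above $0.661$ & accept & accept & accept\\
\bottomrule
\end{tabular}
\end{center}

Harm becomes impossible on almost three quarters of the interval where it occurred under commitment. Applicants below the cutoff can gain as well. At $p=0.58$ the requirement falls from $2.8$ to $1.08$, and in the stationary limit expected applicant welfare rises from $0.20$ to $0.73$.

The example also shows why Proposition~\ref{p:cred}(b) is not immediate. Let $p=0.62>p^C$. Suppose the principal offers $2.8$, and applicants expect a later cut to $0.5$ with discounted probability $41/110$. Those who complete at once have tolerance above $25/6$, and all of them are profitable. The holdouts are worth $0.62\cdot\frac{11}{12}-0.38\cdot1.5<0$. So this plan makes refusal disqualifying, which no final offer can do. The proposition shows that no such plan is an equilibrium.

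\section{Conclusion}

Recourse helps applicants through a promise to accept those who comply. It harms them through a threat to reject those who do not. Under our assumptions, disclosure and reconsideration leave the promise intact and make the threat empty unless refusal can be evidence enough to reject. This gives an economic case for procedural rights that do not depend on a regulator's view of any individual decision.

The case has limits. Between $p^A$ and $p^C$, harmful and harmless equilibria coexist. Below $p^A$, we have not bounded delay in nonstationary equilibria, and we have identified the requirement only for affine costs. Our arguments also use the persistence of costs. Finally, a firm that deals with many applicants may regain commitment through reputation, or by handing the decision to software that it does not override. How a review process should be designed to prevent this is a question for future work.

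\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abreu, D., D. Pearce, and E. Stacchetti. 1990. Toward a theory of discounted repeated games with imperfect monitoring. \emph{Econometrica} 58.

Ali, S. N., N. Kartik, and A. Kleiner. 2023. Sequential veto bargaining with incomplete information. \emph{Econometrica} 91.

Ausubel, L., and R. Deneckere. 1989. Reputation in bargaining and durable goods monopoly. \emph{Econometrica} 57.

Chen, Y., A. Estornell, Y. Vorobeychik, and Y. Liu. 2025. To give or not to give? The impacts of strategically withheld recourse. arXiv:2504.05891.

Coase, R. 1972. Durability and monopoly. \emph{Journal of Law and Economics} 15.

\emph{Coasian Delegation}. 2026. arXiv:2612.37876.

Deneckere, R., and M.-Y. Liang. 2006. Bargaining with interdependent values. \emph{Econometrica} 74.

Fokkema, H., D. Garreau, and T. van Erven. 2024. The risks of recourse in binary classification. \emph{AISTATS}.

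Fonseca, J., A. Bell, C. Abrate, F. Bonchi, and J. Stoyanovich. 2023. Setting the right expectations: Algorithmic recourse over time. arXiv:2309.06969.

Fuchs, W., and A. Skrzypacz. 2013. Bridging the gap: Bargaining with interdependent values. \emph{Journal of Economic Theory} 148.

Fudenberg, D., D. Levine, and J. Tirole. 1985. Infinite-horizon models of bargaining with one-sided incomplete information. In \emph{Game-Theoretic Models of Bargaining}, ed.\ A. Roth.

Gul, F., H. Sonnenschein, and R. Wilson. 1986. Foundations of dynamic monopoly and the Coase conjecture. \emph{Journal of Economic Theory} 39.

Harris, C., P. Reny, and A. Robson. 1995. The existence of subgame-perfect equilibrium in continuous games with almost perfect information. \emph{Econometrica} 63.

Jabbari, S. 2026. Algorithmic recourse under competition. arXiv:2609.39877.

Nava, F., and P. Schiraldi. 2019. Differentiated durable goods monopoly: A robust Coase conjecture. \emph{American Economic Review} 109.

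Olckers, M., and T. Walsh. 2026. Incentives to offer algorithmic recourse. arXiv:2301.12884, version of September 2026.

Sobel, J., and I. Takahashi. 1983. A multistage model of bargaining. \emph{Review of Economic Studies} 50.

Stokey, N. 1981. Rational expectations and durable goods pricing. \emph{Bell Journal of Economics} 12.

Ustun, B., A. Spangher, and Y. Liu. 2019. Actionable recourse in linear classification. \emph{FAT*}.

Venkatasubramanian, S., and M. Alfano. 2020. The philosophical basis of algorithmic recourse. \emph{FAT*}.

Wachter, S., B. Mittelstadt, and C. Russell. 2018. Counterfactual explanations without opening the black box. \emph{Harvard Journal of Law and Technology} 31.
\par\endgroup

\appendix

\section{Proofs}

Fix an equilibrium. Until the game ends, the principal sees the applicant do nothing but wait. Her strategy and the public randomization therefore generate a random path of offers, and a date $T\le\infty$ of outright acceptance, independently of $(\theta,\eps)$. ``Almost surely'' refers to this path, and ``mass'' to the distribution of $(\theta,\eps)$.

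Let $h$ be a history ending in an offer $r\in\R$. The value of waiting at $h$ is a supremum of affine functions of $\eps$ with slopes in $[-\beta,0]$. The payoff from completing has slope $-1$. Hence there is a cutoff $\xi_\theta(h)\in[0,v-K_\theta(r)]$ such that type $\theta$ strictly prefers completing if $\eps<\xi_\theta(h)$ and strictly prefers waiting if $\eps>\xi_\theta(h)$.

Let $e_{\theta,t}$ be the largest cutoff before period $t$, or zero if there is none. Up to a null set, the holdouts at the start of period $t$ are those with $\eps>e_{\theta,t}$. For real $e_H,e_L$ define
\[
n(e_H,e_L)=\frac{pa_H(\beps-e_H)-(1-p)a_L(\beps-e_L)}{\beps}.
\]
The value of accepting the holdouts is $N_t=n(e_{H,t},e_{L,t})$. The mass that has completed is $Q_t=[pe_{H,t}+(1-p)e_{L,t}]/\beps$. We weight all of the principal's continuation payoffs by the mass of holdouts in the same way.

Completions in period $s$ pay her $N_s-N_{s+1}+\delta r_s(Q_{s+1}-Q_s)$, which is read as zero if $r_s=\infty$. Summing by parts, her payoff from period $t$ along any path is
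\begin{equation}\label{e:id}
N_t+\sum_{s=t}^{T-1}\beta^{s-t}\big[\delta r_s(Q_{s+1}-Q_s)-(1-\beta)N_{s+1}\big].
\end{equation}

The following lemma is a version of the finite-termination argument of Fudenberg, Levine, and Tirole (1985).

\begin{lemma}[No last completer]\label{l:last}
Suppose a positive mass of holdouts completes at a period-$t$ history $h$. Then there is no $\eta>0$ such that, almost surely given $h$, $N_s\ge\eta$ for all $s>t$.
\end{lemma}

\begin{proof}
Suppose there is. Let $\bar Q$ be the essential supremum of $\sup_sQ_s$ given $h$. Choose $\gamma>0$ with $\gamma<Q_{t+1}-Q_t$ and $\delta\bar r\gamma<(1-\beta)\eta$. Let $\sigma\ge t$ be the first date with $Q_{\sigma+1}>\bar Q-\gamma$. It is finite with positive probability. Since $Q_t<\bar Q-\gamma$, a positive mass completes at $\sigma$.

After almost every such history, a mass of at most $\gamma$ completes later. By \eqref{e:id}, a path with $T>\sigma+1$ then gives the principal at most
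\[
N_{\sigma+1}+\delta\bar r\gamma-(1-\beta)\eta<N_{\sigma+1}
\]
from period $\sigma+1$ on. Accepting gives $N_{\sigma+1}$, so she accepts at $\sigma+1$ with probability one. Waiting at $\sigma$ therefore gives every applicant $\beta v>v-K_H(\ur)$. No one completes at $\sigma$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:cred}]
\emph{Part (a).} Consider the \emph{lenient profile}, in which the principal accepts at every move and the applicant never completes. Waiting is optimal by Assumption~\ref{a:cost}. The pool of holdouts never changes, so accepting is optimal if its value is nonnegative. The profile is thus a continuation equilibrium whenever the holdouts have nonnegative value. At the start their value is $U^A(p)\ge0$.

\emph{Part (b).} Let $\eta=\min_rN(p,r)>0$, and note that $U^A(p)>0$. Let $\bar e$ be the essential supremum of $\sup_te_{H,t}$ on the equilibrium path. We first show that $\bar e=0$.

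Suppose $\bar e>0$, and choose $\gamma\in(0,\bar e)$ with $\gamma(a_H+a_L)/\beps\le\eta/2$. With positive probability the path reaches a first history at which $\xi_H>\bar e-\gamma$. Fix such a history $h$, in period $t$ and with offer $r$, after which $e_{H,s}\le\bar e$ for all $s$ almost surely. A positive mass completes at $h$.

Let $w_0\ge0$ be the payoff at $h$ from never completing. It is the same for all applicants. Applicant $(H,\bar e-\gamma)$ prefers to complete at $h$, so
\[
w\equiv v-K_H(r)-(\bar e-\gamma)\ge w_0 .
\]
Set $\ell=v-K_L(r)-w-\gamma$. Then
\begin{equation}\label{e:key}
n(\bar e-\gamma,\ell+\gamma)=n\big(v-K_H(r)-w,\;v-K_L(r)-w\big)=N(p,r)+\frac{w\,U^A(p)}{\beps}\ge\eta ,
\end{equation}
and so $n(\bar e,\ell)\ge\eta/2$. The function $n$ decreases in its first argument and increases in its second. Hence, almost surely given $h$, once $e_{L,s}\ge\ell$ the holdouts are worth at least $\eta/2$ forever.

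If $e_{L,t+1}\ge\ell$, this contradicts Lemma~\ref{l:last} at $h$. Otherwise $0\le e_{L,t+1}<\ell<\beps$, and applicant $(L,\ell)$ waits at $h$. Completing would give him $w+\gamma>w_0$. So he must complete later with positive probability. With positive probability, then, the path reaches a first history at which $\xi_L\ge\ell$. A positive mass completes there, and the holdouts are worth at least $\eta/2$ afterwards. This again contradicts Lemma~\ref{l:last}.

Thus $\bar e=0$, and $N_t\ge U^A(p)>0$ for all $t$ almost surely. By Lemma~\ref{l:last}, the mass that completes is zero. The principal's payoff is $\E[\beta^T]\,U^A(p)$, and she can secure $U^A(p)$. Hence $T=0$.

\emph{Part (c).} Choose $r$ with $N(p,r)\le0$. For $w\in[0,\beta v]$ let $e_\theta(w)=\max\{v-K_\theta(r)-w,0\}$. The value $n(e_H(w),e_L(w))$ equals $N(p,r)\le0$ at $w=0$ and $U^A(p)>0$ at $w=\beta v$. Fix $w$ at which it is zero, and choose $\alpha\in[0,1]$ with $w=\beta[\alpha v+(1-\alpha)w]$.

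The principal offers $r$ in period $0$. In each later period she accepts with probability $\alpha$ and otherwise leaves the offer standing. The applicant completes if and only if $v-K_\theta(r)-\eps\ge w$. After any other move by the principal, play switches at once to the lenient profile. That profile is a continuation equilibrium, because the holdouts are worth $U^A(p)$ in period $0$ and zero later.

Never completing is worth $w$ to the applicant. If completing pays $u$, postponing it by one period pays $w+\beta(1-\alpha)(u-w)$. His rule is therefore optimal. From period $1$ on, every action gives the principal zero. In period $0$ she gets $U^A(p)+\delta rQ_1$, while a deviation gives at most $U^A(p)$. Finally, $Q_1>0$ because $N_1\ne N_0$, and each applicant gets $\max\{u,w\}<v$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:access}]
Existence is shown in Appendix~\ref{app:ex}. Fix any equilibrium.

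\emph{Step 1: the principal never accepts outright.} At a history $h$ with offer $r$, compare applicants $(L,\eps)$ and $(H,\eps+D(r))$. Completing now pays them the same. Later offers satisfy $r'\le r$, so $D(r')\le D(r)$, and any plan that involves waiting pays the second applicant weakly less. Hence
\begin{equation}\label{e:sel}
\xi_L(h)>0\quad\Longrightarrow\quad\xi_H(h)\ge\xi_L(h)+D(r).
\end{equation}
At every history, therefore, $e_{H,t}\ge e_{L,t}$ and $N_t\le U^A(p)(1-e_{L,t}/\beps)<0$. By \eqref{e:id}, never accepting is strictly better than accepting now.

\emph{Step 2: an upper bound.} Call a history \emph{fresh} if $e_{H,t}=e_{L,t}=0$. Suppose $r\in\R$ has just been offered at a fresh history. Let $V$ be the principal's value and $u_\theta(\eps)$ the applicant's. By the envelope theorem, $-u_\theta'(\eps)$ is almost everywhere his discounted probability of completing. Step 1 gives $u_\theta(\beps)=0$, so the average of this probability over $\eps$ is $u_\theta(0)/\beps$. All completions occur at requirements of at most $r$. Thus
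\[
V\le\frac{p(a_H+\delta r)u_H(0)-(1-p)(a_L-\delta r)u_L(0)}{\beps},
\]
with equality only if almost all completions occur at $r$.

Applicant $(L,0)$ can complete now or imitate $(H,0)$. So $u_L(0)\ge\beps q_L(r)$ and $u_H(0)\le u_L(0)+D(r)$. Since $D=\beps(q_H-q_L)$, it follows that $u_H(0)\le u_L(0)q_H(r)/q_L(r)$. Hence
\begin{equation}\label{e:up}
V\le\frac{u_L(0)}{\beps q_L(r)}\,U^O(p,r).
\end{equation}
If $p<\up$, every first offer has negative value, while never making one gives zero. This proves (a).

\emph{Step 3: a lower bound.} Suppose $U^O(p,r)>0$ and the principal offers $r$ forever, starting at a fresh history. By \eqref{e:sel} and $e_{L,s}\le\beps q_L(r)$, we have $e_{L,s}\le e_{H,s}\,q_L(r)/q_H(r)$ at every date $s$. Her cumulative undiscounted profit is therefore
\[
\frac{p(a_H+\delta r)e_{H,s}-(1-p)(a_L-\delta r)e_{L,s}}{\beps}\ge\frac{e_{H,s}}{\beps q_H(r)}\,U^O(p,r).
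\]
Discounted profit is an average of cumulative profits with positive weights. So her value after offering $r$ at a fresh history is nonnegative, and it is positive if a positive mass completes there.

\emph{Step 4: part (b).} The ratio
\[
\frac{q_H(r)(a_H+\delta r)}{q_L(r)(a_L-\delta r)}=\Big(1+\frac{D(r)}{v-K_L(r)}\Big)\frac{a_H+\delta r}{a_L-\delta r}
\]
is strictly increasing. Let $p>\up$, and let $r_0$ be the smallest requirement with $U^O(p,r_0)\ge0$. Then $U^O(p,\cdot)$ is negative below $r_0$, positive above $r_0$, and positive at $\bar r$. Choose $r\ge r_0$ with $U^O(p,r)>0$ and
\begin{equation}\label{e:close}
v-K_H(r)>\beta\,[v-K_H(r_0)] .
\end{equation}

Suppose that offering $r$ in period $0$ has value zero. By Step 3 and induction, as long as the standing offer has $U^O>0$, almost surely the history stays fresh and the value stays zero. If the principal cuts to a requirement with $U^O\le0$, she does so at a fresh history and with value zero. By Step 2, that requirement is $r_0$ and almost all completions occur at $r_0$. Almost every type-$H$ applicant therefore waits in period $0$ and gets at most $\beta\max\{v-K_H(r_0)-\eps,0\}$. For small $\eps$ this contradicts \eqref{e:close}.

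So the principal can secure a positive payoff. By Step 1, it must come from completed recourse.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:min}]
We drop the argument $p$ from $\tilde r$ and $r^M$. Outright acceptance never occurs, and completing $r$ pays $c_\theta(x-r)$. Incentives thus depend only on tolerance, and the holdouts in period $t$ are those with $x$ below some $z_t$.

Let $\mu$ be the distribution of $x$, and let $x_\theta=(v-k_\theta)/c_\theta$. Then $\bar r<x_L\le x_H=z_0$. On $[\ur,x_L]$, the measure $\mu$ has density $f=[pc_H+(1-p)c_L]/\beps$, and a completion at $r$ is worth $\delta(r-\tilde r)$ on average. On $(x_L,x_H]$ it has density $pc_H/\beps$, and a completion is worth $a_H+\delta r$.

Part (c) follows because
\[
U^O_r(p,r)=\delta[pq_H(r)+(1-p)q_L(r)]+\delta f(\tilde r-r)
\]
is positive for $r\le\tilde r$.

\emph{Step 1: the principal never cuts the offer below $r^M$, at any history.} A first offer counts as a cut. We may assume $r^M>\ur$, so that $r^M\le\tilde r$. For holdouts $x<z$, write $z'=\min\{z,x_L\}$. If all those with $x\ge r$ complete $r$ at once, the principal gets
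\[
\Pi(z,r)=\delta f(r-\tilde r)(z'-r)+(a_H+\delta r)\,\mu\big((z',z]\big).
\]
This is strictly increasing in $r$ for $r\le\min\{z',\tilde r\}$.

Her value after a cut to $r<r^M$ is at most $\Pi(z,r)$. Indeed, each completion by a tolerance below $z'$ is worth at most $\delta(r-\tilde r)<0$. By the envelope theorem, their discounted mass is $fu(z')$, where $u(x)\ge x-r$ is the applicant's value divided by $c_\theta$. Each other holdout is worth at most $a_H+\delta r$.

Let $\rho$ be the infimum of those $r$ such that, at some history, she cuts to $r$ or less with positive probability. Suppose $\rho<r^M$. Choose $r'\in(\rho,r^M)$ with $x_L-r'>\beta(x_L-\rho)$. At some history, with previous offer $y$ and holdouts $x<z$, a cut to some $r\in[\rho,r')$ is optimal. Let her instead offer $r''=\min\{y,r'\}$ forever. We have $r<r''\le z'$, because no one has completed a requirement above his tolerance.

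Applicants expect no offer below $\rho$, so all holdouts with $x\ge x_L$ complete at once. Completions by the others lose money, so any delay by them helps her. She gets at least $\Pi(z,r'')>\Pi(z,r)$, a contradiction.

\emph{Step 2: the case $r^M=\bar r$.} By Step 1, an offer of $\bar r$ is never improved, so all $x>\bar r$ complete it at once. Since $U^O(p,\bar r)>0$, she makes this offer in period $0$. The outcome is supported by the stationary rule $P(x)=x$, with no cuts after the first offer: if $\ur<\bar r$, then $\bar r\le\tilde r$, so $\bar r$ maximizes $U^O$ and any later cut loses money. This proves (a) and (b) in this case.

From now on $r^M<\bar r$, so $r^M\ge\tilde r$. Write $\lambda=1-\beta$. For $x\ge r^M$, let $b(x)\ge0$ be the average value of a completion at $r^M$ by tolerance $x$. Step 1 implies that
\begin{equation}\label{e:take}
\text{tolerance $x$ completes at once any offer in }\big[r^M,\;r^M+\lambda(x-r^M)\big).
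\end{equation}

\emph{Step 3: part (a).} Fix $\gamma\in(0,\bar r-r^M)$. If $z_t\ge r^M+2\gamma$, then $r_{t-1}>r^M+\lambda\gamma$ by \eqref{e:take}. Offering $r^M+\lambda\gamma$ forever then earns at least $\delta\lambda\gamma^2pc_H/\beps$. But the principal's continuation value $V_t$ is nonnegative and satisfies
\[
\E V_t\le(a_H+\delta\bar r)\,\E\big[\textstyle\lim_sQ_s-Q_t\big]\to0 .
\]
So $\Pr(z_t\ge r^M+2\gamma)\to0$. As $z_t$ is monotone, $z_t\to r^M$ almost surely. Once $z_{t+1}<x_H$ we have $r^M\le r_t\le z_{t+1}$, which proves (a).

\emph{Step 4: the stationary limit.} We use the idea, from Gul, Sonnenschein, and Wilson (1986), that the principal can speed up her offers. Take a stationary equilibrium and set $m(x)=\min\{P(x),\bar r\}-r^M$. For small $\lambda$, \eqref{e:take} gives $m(x)\ge\lambda(x-r^M)$. Define
\[
\Phi_t=\int_{r^M}^{z_t}[b(x)+\delta m(x)]\,d\mu(x)\ \ge\ \frac{\delta pc_H}{2\beps}\,\lambda\,(z_t-r^M)^2 .
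\]
No applicant completes a requirement above $r^M+m(x)$. Hence, for every $k\ge1$,
\[
V_t\le\Phi_t-(1-\beta^k)\,\E_t\Phi_{t+k}.
\]

For a lower bound, let $y=\min\{r_{t-1},\bar r\}$ and $I=\lceil2\lambda^{-1/3}\log(1/\lambda)\rceil$. The principal can offer $r^M+(y-r^M)(1-\lambda^{1/3})^i$ for $i=0,\dots,I$ in turn, and then $r^M$. Every holdout with $x>r^M$ completes one of these offers. Since $m(x)\le y-r^M$, that offer exceeds $r^M$ by at least $(1-\lambda^{1/3})m(x)-\bar r\lambda^2$. For small $\lambda$ we have $\beta^{I+1}\ge1-\lambda^{1/3}$, so
\[
V_t\ge(1-2\lambda^{1/3})\,\Phi_t-\delta\bar r\lambda^2 .
\]

Fix $\zeta>0$ and take $k=\lceil\zeta/\lambda\rceil$. The two bounds give
\[
(1-e^{-\zeta})\,\E\Phi_{t+k}\le2\lambda^{1/3}\,\E\Phi_t+\delta\bar r\lambda^2 .
\]
Four iterations yield $\E\Phi_{4k}=O(\lambda^{4/3})$, and therefore $\E(z_{4k}-r^M)^2=O(\lambda^{1/3})$. So $r_{4k}\to r^M$ in probability, while $\beta^{4k}\to e^{-4\zeta}$. By waiting until period $4k$, an applicant with $x>r^M$ secures $e^{-4\zeta}c_\theta(x-r^M)$ in the limit. Since $\zeta$ is arbitrary and Step 1 gives the matching upper bound, payoffs converge as claimed.

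\emph{Step 5: stationary equilibria exist.} We follow the construction of Fudenberg, Levine, and Tirole (1985). Measure tolerances and offers from $r^M$, and let $X=x_H-r^M$. For now, allow offers up to $X$. We seek functions on $[0,X]$ with
\begin{align}
J(z)&=\max_{0\le x\le z}\Big\{\int_x^z[b(x')+\delta m(x)]\,d\mu(x')+\beta J(x)\Big\},\label{e:bell}\\
m(z)&=\lambda z+\beta m(g(z)),\label{e:res}
\end{align}
where $g(z)$ is the largest maximizer. We require $J$ to be continuous, nondecreasing, and positive for $z>0$. We require $m$ to be strictly increasing and right-continuous, with $0\le m(z)\le z$.

Near zero, $b$ is a constant $b_0\ge0$. Substitution verifies the following solutions on a small interval $[0,\hat z]$. If $b_0>0$, take $g=0$, $m(z)=\lambda z$, and $J(z)=b_0fz$. If $b_0=0$, take the linear solution of Stokey (1981) and Sobel and Takahashi (1983):
\[
g(z)=\frac z{1+\sqrt\lambda},\qquad m(z)=\sqrt\lambda\,z,\qquad J(z)=\frac{\delta f\sqrt\lambda\,z^2}{2(1+\sqrt\lambda)} .
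\]

Fix $\Delta>0$ with $(a_H+\delta x_H)f\Delta<\lambda J(\hat z)$. Given a solution on $[0,z^\circ]$ with $z^\circ\ge\hat z$, extend it to $z\le\min\{z^\circ+\Delta,X\}$ by restricting \eqref{e:bell} to $x\le z^\circ$ and defining $m$ by \eqref{e:res}. The objective is upper semicontinuous in $x$, Lipschitz in $z$, and has increasing differences. So $J$ remains continuous and nondecreasing, and $g$ is nondecreasing and right-continuous. Thus $m$ keeps its properties. A choice $x>z^\circ$ yields less than $\lambda J(\hat z)+\beta J(z)\le J(z)$, so the restriction does not bind. Finitely many extensions reach $X$.

For $z>0$ we have $g(z)<z$, because $J(z)>0$. Taking left limits in \eqref{e:bell} shows that $J(z)$ equals the objective at $x=g(z-)$ with $m(x)$ replaced by $\lim_{z'\uparrow z}m(g(z'))\le m(g(z-))$. As $J(z)$ is the maximum, this inequality is an equality. Hence $g(z-)$ is also a maximizer, and $m(z-)=\lambda z+\beta m(g(z-))$.

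Let tolerance $x\ge0$ complete offers up to $m(x)$, and let $x<0$ complete offers up to $x$. The principal's next offer depends on the standing offer $r$ as follows.
\begin{itemize}
\item If $r>m(X)$, including $r=\infty$, she offers $m(g(X))$.
\item If $r\in[m(z-),m(z)]$ for some $z>0$, she mixes between $m(g(z-))$ and $m(g(z))$ so that $r=\lambda z+\beta\,\E[\text{next offer}]$.
\item If $r\le0$, she leaves it standing.
\end{itemize}
An applicant's rule tells him to complete exactly when doing so now is at least as good as doing so next period. Offers never rise, so once this holds it holds forever. His rule is therefore optimal. The principal's offers are optimal by \eqref{e:bell}. An offer below zero is feasible only if $b_0=0$, and then it is worse than offering zero. Outright acceptance has negative value.

Step 4 applies to this profile with $\bar r$ replaced by $x_H$. Tolerance $X$ completes the first offer, so $m(g(X))\to0$ and hence $m(X)\to0$ as $\beta\to1$. For $\beta$ close to one, all prescribed offers therefore lie in $\R$, and the profile is an equilibrium of the original game.
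\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:pareto}]
For $p\ge p^A$, immediate acceptance reproduces the no-recourse payoffs, and the claims follow from Proposition~\ref{p:cred}. For $p<p^A$, an equilibrium exists, the no-recourse payoffs are zero, and each player can secure zero. If also $p>\up$, Proposition~\ref{p:access} shows that the principal gains strictly and makes an offer with positive probability. Since $K_L(\bar r)<v$, applicants of both types with small $\eps$ gain strictly too.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:secret}]
The applicant's strategy does not depend on the score. The strategy that the principal uses at $p_0$ therefore gives her $p\alpha_H-(1-p)\alpha_L$ at any posterior $p$. Here $\alpha_H$ is the expected discounted gain from type $H$, and $\alpha_L$ is the expected discounted loss from type $L$. By Assumption~\ref{a:lim}, both are nonnegative, and at least one is positive because acceptance occurs.

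This payoff is nonnegative at $p_0$, since she can reject forever. It is thus strictly positive at $p^A$ and exceeds $U^A(p)$ on some interval $[p^A,p_1)$. On that interval she does not accept outright in period $0$ with probability one. Every other outcome gives the applicant less than $v$.
\end{proof}

\section{Additional results}

\subsection{Existence of equilibrium}\label{app:ex}

We use the recursive method of Abreu, Pearce, and Stacchetti (1990). Public randomization plays the same role as in Harris, Reny, and Robson (1995).

A state is a pair $(y,e)$, where $y\in\R\cup\{\infty\}$ is the previous offer, with $\infty$ an isolated point, and $e=(e_H,e_L)\in[0,\beps]^2$. Let $\mathcal W$ be the set of payoff profiles $\omega=(V,u_H,u_L)$ in which $|V|\le(a_H+a_L+\delta\bar r)/(1-\beta)$ and each $u_\theta:[0,\beps]\to[0,v]$ is $1$-Lipschitz. This set is convex and compact in the uniform norm.

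Fix $e$, an offer $r$, and a continuation $\omega'\in\mathcal W$. Let $\xi_\theta$ be the root of $v-K_\theta(r)-\eps=\beta u'_\theta(\eps)$, or zero if there is no root or $r=\infty$. The difference between the two sides has slope at most $-(1-\beta)$, so $e'_\theta=\max\{e_\theta,\xi_\theta\}$ is continuous in $(e,r,\omega')$. The \emph{generated} profile has $u_\theta=\max\{v-K_\theta(r)-\eps,\beta u'_\theta\}$, with the first term omitted if $r=\infty$. Its $V$ is the profit from current completions plus $\beta V'$. It lies in $\mathcal W$.

Let $E$ be a correspondence from states to $\mathcal W$ with closed graph and nonempty convex values. Let $\Gamma(e,r)$ be the set of profiles generated by some $\omega'$ with $\omega'\in E(r,e')$. It is nonempty by the Fan--Glicksberg fixed point theorem and has closed graph. For outright acceptance, set $\Gamma(e,A)=\{(n(e),v,v)\}$.

Call $\omega$ \emph{admissible} at $(y,e)$ if $\omega\in\Gamma(e,d)$ for an action $d$ permitted at $y$, and its $V$ is at least the smallest $V$ in $\Gamma(e,d')$ for every permitted $d'$. A profile that maximizes $V$ over all permitted actions is admissible. The admissible correspondence has closed graph, because an offer $d'$ permitted at $y$ is the limit of the offers $\min\{d',y_j\}$ permitted at $y_j\to y$. Let $BE$ be its pointwise closed convex hull. Then $BE$ has the properties assumed of $E$, and $B$ is monotone.

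The iterates $E_j=B^j\mathcal W$ decrease to a correspondence $E_\infty$ with nonempty values. By compactness, a profile admissible for every $E_j$ is admissible for $E_\infty$. Each element of $E_\infty(y,e)$ is, for every $j$, the mean of a lottery over profiles admissible for $E_j$. Taking a weak limit, it is the mean of a lottery over profiles admissible for $E_\infty$.

Select measurably these lotteries, the actions and continuations that support each admissible profile, and a $V$-minimizing continuation for each deviation. This is possible because all the correspondences involved are compact-valued and measurable. Let the public randomization run the lottery, and let the applicant complete when $v-K_\theta(r)-\eps\ge\beta u'_\theta(\eps)$. Discounting ensures that these strategies deliver the promised payoffs. No one-period deviation is profitable, so they form an equilibrium from any initial state.

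\subsection{General recourse actions}\label{app:gen}

Proposition~\ref{p:cred} does not depend on recourse being one-dimensional. Let $\R$ be any compact metric space of actions, such as changes to a feature vector. Let each $K_\theta$ be continuous and exceed $\max\{v-\beps,(1-\beta)v\}$, with no ordering between the types. Replace $\delta r$ by a continuous positive gain that may depend on $\theta$. Let the shock of type $\theta$ have a continuous distribution function $G_\theta$ with support $[0,\beps]$. Allow the principal, at any of her moves, to replace or withdraw her offer or to reject irrevocably.

\begin{proposition}[Credibility with general actions]
In this model, let $p>p^A$. Immediate outright acceptance is an equilibrium outcome. It is the only one if and only if
\[
pa_H\big[1-G_H(v-K_H(r)-w)\big]>(1-p)a_L\big[1-G_L(v-K_L(r)-w)\big]
\]
for all $r\in\R$ and $w\in[0,v]$.
\end{proposition}

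\begin{proof}
Redefine $n(e_H,e_L)=pa_H[1-G_H(e_H)]-(1-p)a_L[1-G_L(e_L)]$, and let $Q_t$ again be the mass that has completed. Treat irrevocable rejection as a path with $T=\infty$ and no further completions. The cutoffs, identity \eqref{e:id}, Lemma~\ref{l:last}, and the lenient profile carry over, with the realized gains in place of $\delta r_s(Q_{s+1}-Q_s)$ and the largest gain in place of $\delta\bar r$.

If the inequality always holds, compactness gives it a uniform margin $\eta>0$. This is the bound in \eqref{e:key}. Since $n$ is uniformly continuous, $\gamma$ can be chosen in advance so that $n(\bar e,\ell)\ge\eta/2$. The rest of the proof of Proposition~\ref{p:cred}(b) is unchanged.

Suppose it fails at some $(r,w)$. It holds for all $w\ge\beta v$, so the two sides are equal at some $w<\beta v$. The strategies in the proof of Proposition~\ref{p:cred}(c) then form an equilibrium in which recourse is completed.
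\end{proof}

\end{document}
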